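# Sharp boundary layers for epi-convergent discretization of Bolza problems with jointly convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Euler discretizations of the generalized Bolza problem in $\mathbb R^n$ with an arbitrary proper lower semicontinuous endpoint function. The integrand is a sum of two terms. The first is nonnegative, continuous, convex in the velocity and of at most quadratic growth. The second is time-independent, extended-real-valued, lower semicontinuous and jointly convex in the state and the velocity. We determine, up to a constant factor, on how many of the $k$ grid cells next to the endpoints the second term must be replaced by a quadratic penalty to guarantee Mosco epi-convergence. For $n\ge3$, a linear system with a convex state constraint requires at least $(\frac12-o(1))\sqrt{nk}$ cells in total. Conversely, $\lceil2\sqrt{(n+4)k}\,\rceil$ cells at each end suffice for every problem in the class, without any constraint qualification or endpoint perturbation. Examples in $\mathbb R^7$ show that no choice of $o(k)$ cells at only one end works for all such problems.

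**Keywords** Generalized problem of Bolza · Discrete approximations · Epi-convergence · State constraints · Lower bounds

## 1 Introduction and problem formulation

This paper deals with the generalized Bolza problem

$$\text{minimize}\quad J[x]:=\varphi(x(0),x(1))+\int_0^1 f(x(t),\dot x(t),t)\,dt \tag{1.1}$$

over $X:=W^{1,2}([0,1];\mathbb R^n)$. Constraints are expressed by letting $\varphi$ and $f$ take the value $+\infty$, and $\delta(\cdot;C)$ denotes the indicator function of a set $C$. Given $k\in\mathbb N$, put $h:=1/k$, and let $X^k\subset X$ consist of the arcs that are affine on each cell $[jh,(j+1)h]$. For such an arc write $x_j:=x(jh)$ and $v_j:=(x_{j+1}-x_j)/h$. The Euler discretization replaces the integral by $h\sum_j f(x_j,v_j,jh)$.

Functionals $J^k$ on $X$ *Mosco epi-converge* to $J$ if, for each $x\in X$,

$$\liminf_{k\to\infty}J^k[x^k]\ge J[x]\quad\text{whenever }x^k\to x\text{ weakly in }X, \tag{1.2}$$

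$$\limsup_{k\to\infty}J^k[x^k]\le J[x]\quad\text{for some }x^k\to x\text{ strongly in }X. \tag{1.3}$$

Mordukhovich and Pennanen [8] proved (1.2) for the Euler discretization under convexity in $v$ and a lower growth condition. They obtained (1.3) in two cases. One is that of bounded Lipschitzian differential inclusions with a free right endpoint and no state constraints [8, Theorem 3.1]. The other allows arbitrary endpoint constraints, but requires the extended-real-valued part of $f$ to have the *separated* form $\delta(x;C(t))+g(v)$ with $g$ convex [8, Theorem 3.3]. For inclusions with general endpoint constraints, they asked how large a perturbation of these constraints is needed [8, Remark 3.2].

We ask whether separation can be replaced by joint convexity, the setting of Rockafellar's duality theory [10], and how much the discrete problems must then be changed. Our standing assumptions are the following.

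**(H)** The function $\varphi$ is proper and lower semicontinuous (l.s.c.), and $f(x,v,t)=f_0(x,v,t)+L(x,v)$. Here $f_0$ is continuous, convex in $v$, and satisfies $0\le f_0\le c_0(1+|x|^2+|v|^2)$. The function $L\colon\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ is proper, l.s.c. and convex.

This covers all autonomous differential inclusions with closed convex graph, with or without convex state constraints. We shall see that no endpoint perturbation secures (1.3) in this class. We therefore release the dynamic constraints on two *boundary layers*, consisting of the first $m_k^-$ and the last $m_k^+$ cells, where $m_k^-+m_k^+<k$. Put

$$L_j^k(x,v):=\begin{cases}L(x,v)&\text{if }m_k^-\le j<k-m_k^+,\\ |v|^2&\text{otherwise,}\end{cases}$$

and define

$$J^k[x]:=\varphi(x_0,x_k)+h\sum_{j=0}^{k-1}\big[f_0(x_j,v_j,jh)+L^k_j(x_j,v_j)\big]\quad\text{for }x\in X^k, \tag{1.4}$$

with $J^k:=\infty$ outside $X^k$. The endpoint constraints, and all constraints between the layers, are kept exactly. The choice $m_k^\pm=0$ gives the scheme of [8].

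Call the layers *universal in $\mathbb R^n$* if $J^k$ Mosco epi-converges to $J$ for all data satisfying (H). For layers with $m_k^\pm=o(k)$ we prove the following.

- If $n\ge3$, universal layers satisfy $\liminf\,(m_k^-+m_k^+)/\sqrt{nk}\ge1/2$.
- If $m_k^-\equiv0$ or $m_k^+\equiv0$, the layers are not universal in $\mathbb R^7$.
- If $m_k^\pm\ge2\sqrt{(n+4)k}$ for large $k$, the layers are universal in $\mathbb R^n$.

Thus for $n\ge3$ the optimal size is of order $\sqrt{nk}$, both in the number of cells and in the dimension.

Earlier results on the Euler scheme with state constraints rely on regularity or on enlarging the constraints. Dontchev and Hager [4] assume independence of the active constraints and coercivity. Baier, Chahma and Lempio [2] treat smooth state constraints under an inward pointing condition. Rieger [9] works under weak assumptions with an inflated scheme, and endpoint constraints are enlarged in [7]. We know of no previous bound, from above or below, on the layers needed in the absence of a constraint qualification.

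Several of our tools are classical. The representation of implicit Euler steps by gamma and Poisson averages belongs to semigroup theory [5] and underlies the positivity results of [3]. The quadrature argument in Theorem 2.1 is close to the work of Kraaijevanger [6] and Ait-Haddou [1] on threshold factors of explicit methods, where square-root losses and zeros of Laguerre polynomials also occur. Lemma 3.1 adapts the recurrence technique for exponential sums associated with Prony and Turán [11] to monotone kernels with no smoothness.

Section 2 contains the two negative results. Section 3 proves the matching upper bound and ends with comments on the assumptions.

## 2 Lower bounds on the boundary layers

Our first example combines a linear differential equation, which alone is covered by [8, Theorem 3.1], with a state constraint, which alone is covered by [8, Theorem 3.3]. Let

$$\bar x(t):=(t,t^2,\dots,t^n),\qquad C:=\operatorname{co}\bar x([0,1]),\qquad F(x):=\big(1,2x^{(1)},\dots,nx^{(n-1)}\big),$$

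where $x^{(i)}$ are the coordinates of $x$, and put

$$L(x,v):=\delta(x;C)+\delta(v;\{F(x)\}). \tag{2.1}$$

**Theorem 2.1 (lower bound of order $\sqrt{nk}$)** *Let $n\ge3$, $\varphi=0$, $f_0=0$, and let $L$ be given by (2.1). Then $J[\bar x]=0$, whereas $J^k\equiv\infty$ unless*

$$m_k^-+m_k^++1\ \ge\ \tfrac12\sqrt{n\,(k-m_k^--m_k^+-1)}. \tag{2.2}$$

*In particular, (1.3) fails if $\liminf\,(m_k^-+m_k^+)/\sqrt{nk}<1/2$.*

*Proof* Clearly $J[\bar x]=0$. Suppose that $J^k[x]<\infty$, and put $m:=m_k^-$ and $N:=k-m_k^--m_k^+-1$. We may assume that $N\ge1$. For $m\le j\le m+N$ we have $x_j=\int\bar x\,d\mu_j$ with a probability measure $\mu_j$ on $[0,1]$. The equation $v_j=F(x_j)$ says that

$$\int p\,d\mu_{j+1}=\int(p+hp')\,d\mu_j,\qquad m\le j<m+N,$$

for all polynomials $p$ of degree at most $n$. The operator $p\mapsto p+hp'$ has the inverse $p\mapsto\int_0^\infty p(\cdot-hy)e^{-y}dy$. Hence

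$$\int p\,d\mu_m=\int\mathbb E\,p(t-hS)\,d\mu_{m+N}(t), \tag{2.3}$$

where $S$ is a random variable with density $y^{N-1}e^{-y}/(N-1)!$ on $(0,\infty)$.

Let $\nu:=\lfloor(n+1)/2\rfloor$. Write the monic orthogonal (Laguerre) polynomial of degree $\nu$ for this density as $(y-\lambda)Q(y)$, where $\lambda$ is its largest zero. Orthogonality gives $\mathbb E[(\lambda-S)Q(S)^2]=0$.

For $c\ge0$, the ratio of the density of $S+c$ to that of $S$ is the nondecreasing function $\theta(y):=e^c(1-c/y)^{N-1}\mathbf 1_{\{y>c\}}$. Therefore

$$\mathbb E\big[(\lambda-S-c)Q(S+c)^2\big]=\mathbb E\big[(\lambda-S)Q(S)^2(\theta(S)-\theta(\lambda))\big]\le0.$$

The polynomial $p(t):=t\,Q(k(1-t))^2$ has degree $2\nu-1\le n$ and is nonnegative on $[0,1]$. If $k<\lambda$, then for every $t=1-hc\le1$ we get

$$\mathbb E\,p(t-hS)=h\,\mathbb E\big[(k-S-c)Q(S+c)^2\big]<0,$$

which contradicts (2.3). Thus $k\ge\lambda$.

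The number $\lambda$ is the largest eigenvalue of the Laguerre Jacobi matrix. This symmetric tridiagonal matrix has diagonal entries $N+2i$ for $0\le i<\nu$ and off-diagonal entries $\sqrt{i(N+i-1)}$ for $1\le i<\nu$. Its Rayleigh quotient at $(0,\dots,0,1,1)$ gives $\lambda\ge N+\sqrt{(\nu-1)N}$. Since $\nu-1\ge n/4$ for $n\ge3$, we obtain $k-N\ge\frac12\sqrt{nN}$, which is (2.2). □

This example has no endpoint constraints, so perturbing such constraints cannot replace the layers.

For Lipschitzian inclusions it is enough to modify the problem at one end [8, Remark 3.2]. In our class, no prescribed layer of $o(k)$ cells at one end is sufficient.

**Theorem 2.2 (failure of one-sided layers)** *Let $m_k^\pm=o(k)$, with one of the two sequences identically zero. Then there are a compact convex set $K\subset\mathbb R^7\times\mathbb R^7$ and a $C^1$ arc $\bar x$ with the following property. If $f$ is the indicator of $K$ and $\varphi$ is the indicator of $\{(\bar x(0),\bar x(1))\}$, then $J[\bar x]=0$, while $J^k\equiv\infty$ for infinitely many $k$.*

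*Proof* If $m_k^-\equiv0$, use (2.1) with $n=7$: the condition $x_0=0$ forces $x_1=(h,0,\dots,0)\notin C$. From now on let $m_k^+\equiv0$ and $N:=k-m_k^-$.

*Step 1: reduction to a density statement.* Let $\mathcal X$ be the set of $C^1$ arcs

$$\xi(s)=\big(s,z^0(s),z^1(s),y^0(s),y^1(s),w^0(s),w^1(s)\big),\qquad s\in[0,1],$$

with convex components. It is complete in the $C^1$ metric. For $\xi\in\mathcal X$, put $\bar x(t):=\xi(1-t)$ and $K:=\operatorname{co}\{(\bar x(t),\dot{\bar x}(t))\mid t\in[0,1]\}$. Let $V$ be the span of $1$ and the components of $\xi$.

If $J^k[x]<\infty$, then $(x_{k-j},v_{k-j})=\int(\xi,-\xi')\,d\mu_j$ for $1\le j\le N$, with probability measures $\mu_j$ on $[0,1]$. Taking for $\mu_0$ the unit mass at $0$, we have

$$\int(\psi-h\psi')\,d\mu_{j+1}=\int\psi\,d\mu_j\qquad\text{for }\psi\in V,\ 0\le j<N. \tag{2.4}$$

Let $\mathcal U_k$ be the set of $\xi$ for which no such measures exist. It is open, by weak compactness of the set of probability measures. By Baire's theorem, it suffices to show that any given neighborhood of any $\xi\in\mathcal X$ meets $\mathcal U_k$ for all large $k$.

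*Step 2: perturbation of $\xi$.* We may assume that the last six components have strictly increasing derivatives. Extend these derivatives to continuous strictly increasing functions on $\mathbb R$. Take $M\in\mathbb N$ and put

$$\ell:=1/M,\qquad\chi:=\ell/100,\qquad I_p:=[(p-1)\ell,(p+1)\ell]\quad(0\le p\le M).$$

The intervals $I_p$ of either parity cover $[0,1]$. Choose positive numbers $\alpha_0,\beta_0,\alpha_1,\beta_1,\dots,\alpha_M,\beta_M,\gamma$, each equal to $100$ times the next. Take $\alpha_0<1$ so small that

$$1-e^{-(1+\chi)\alpha}\ge(1+\chi/2)\alpha\quad\text{and}\quad e^{(1-\chi)\alpha}\le1+\alpha\qquad\text{for }0\le\alpha\le\alpha_0. \tag{2.5}$$

Let $\iota\in\{0,1\}$. On each $I_p$ with $p\equiv\iota\pmod 2$, replace the derivative of $z^\iota$ by the function of the form $a+be^{\alpha_pks}$ with the same values at the ends of $I_p$. Keep $z^\iota(0)$ unchanged. Do the same for $y^\iota$ with $e^{-\beta_pks}$, and for $w^\iota$ with $e^{\gamma ks}$.

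The new derivatives are continuous and increasing. For large $M$, the new arc therefore lies in the given neighborhood, whatever $k$ is. Fix such an $M$, and let $V$ now refer to the new arc. Below, $k$ is large and the constants $c,C>0$ do not depend on $k$ or $j$.

*Step 3: test functions.* Let $p\equiv\iota\pmod 2$. By adding affine functions to positive multiples of $z^\iota,y^\iota,w^\iota$, we obtain convex functions $Z_{p,j},Y_{p,j},W_{p,j}\in V$ that are given on $I_p$ by

$$Z_{p,j}=e^{\alpha_p(ks-(1+\chi)j-k\ell/8)},\qquad Y_{p,j}=e^{\beta_p((1-\chi)j-ks-k\ell/8)},\qquad W_{p,j}=k(1-\gamma)^je^{\gamma ks}.$$

Put $\psi_{p,j}:=Z_{p,j}+Y_{p,j}-W_{p,j}$. The first two terms serve to confine $\mu_j$ near $jh$, and the third detects the error of the scheme.

Call $(p,j)$ *admissible* if $0\le j\le k$ and $|jh-p\ell|\le0.6\,\ell$. Fix such a pair and omit the indices. The maxima $A,B,D$ of the three exponentials on $I_p$ satisfy

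$$e^{\alpha_pk\ell/4}\le A\le e^{2\alpha_pk\ell},\qquad e^{\beta_pk\ell/4}\le B\le e^{2\beta_pk\ell},\qquad D\le ke^{2\gamma k\ell}.$$

So $A/B$ and $B/D$ grow exponentially in $k$. On each $I_q$ with $q\equiv p\pmod 2$, the construction gives

$$c\,k^2A\,e^{\alpha_qk(s-(q+1)\ell)}\le Z''(s)\le C\,k^2A\,e^{\alpha_qk(s-(q+1)\ell)}, \tag{2.6}$$

and analogous bounds hold for $Y''$ and $W''$. Consequently $|Z'|\le CkA$. Moreover, $Z,Y,W$ and their first two derivatives are bounded by $Ck^2A$, $Ck^2B$ and $Ck^2D$, respectively.

Write $\theta:=\operatorname{dist}(s,I_p)$. We claim that

$$Z\ge0\quad\text{and}\quad(1+\chi/2)\alpha_pkZ-Z'\ge A\theta\qquad\text{on }[0,1]. \tag{2.7}$$

This is clear on $I_p$. To the right of $I_p$, convexity gives $Z\ge A(1+\alpha_pk\theta)$. By (2.6), we have $Z'\le(1+o(1))\alpha_pkA$ when $\theta\le\ell$, and $Z'\le CkA$ otherwise. Both cases give (2.7).

To the left of $I_p$, let $a:=Ae^{-2\alpha_pk\ell}$ be the value of $Z$ at the left end of $I_p$. Integrating (2.6) with $q=p-2$ over a length $\min\{\theta,h\}\ge h\theta$, we find

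$$Z'\le\alpha_pka-ckA\theta,\qquad\text{and hence}\qquad Z\ge a-\alpha_pka\theta+\tfrac12ckA\theta^2.$$

Since $a/A$ is exponentially small, the last quadratic is nonnegative. For the same reason,

$$\alpha_pkZ-Z'\ge(ckA-\alpha_p^2k^2a)\theta\ge A\theta.$$

This proves (2.7).

By (2.5) and (2.7),

$$Z_{p,j}-hZ_{p,j}'-Z_{p,j+1}\ge hA\theta.$$

The corresponding expression for $Y-W$ is nonnegative on $I_p$ by (2.5), so it is at least $-Ck^2(B+D)\theta$ everywhere. Thus

$$\psi_{p,j}-h\psi_{p,j}'\ge\psi_{p,j+1}\qquad\text{on }[0,1]. \tag{2.8}$$

Next we have

$$\psi_{p,j}(s)\ge\tfrac12e^{\beta_pk\ell/6}\qquad\text{if }|s-jh|\ge\ell/3. \tag{2.9}$$

Indeed, for such $s\in I_p$ the explicit formulas give $Z+Y\ge e^{\beta_pk\ell/6}$. To the right of $I_p$ we have $Z\ge A$. To the left we have $Z\ge0$ and, by convexity, $Y\ge B$. In each case the remaining terms are exponentially smaller.

Finally, if both $(p,j)$ and $(p+1,j)$ are admissible, then

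$$\psi_{p+1,j}\le\psi_{p,j}+2. \tag{2.10}$$

For $|s-jh|\ge\ell/3$ this follows from (2.9) and the bound $|\psi_{p+1,j}|\le Ck^2e^{2\alpha_{p+1}k\ell}$. All other $s$ lie in $I_p\cap I_{p+1}$. There $W_{p+1,j}=W_{p,j}$ and $Z_{p+1,j}=Z_{p,j}^{\alpha_{p+1}/\alpha_p}\le Z_{p,j}+1$, and likewise $Y_{p+1,j}\le Y_{p,j}+1$.

*Step 4: conclusion.* Suppose that (2.4) holds, and let $p(j):=\lfloor jh/\ell+1/2\rfloor$. By (2.4), (2.8) and (2.10), the quantity $\int\psi_{p(j),j}\,d\mu_j$ can increase only when $p(j)$ changes, and then by at most $2$. Hence

$$\min\psi_{p(N),N}\le\psi_{0,0}(0)+2M\le2-k+2M.$$

On the other hand, (2.9) and the explicit formulas give $\psi_{p(N),N}\ge-k(1-\gamma)^Ne^{\gamma k}$ on $[0,1]$. This bound tends to zero, because $N/k\to1$ and $(1-\gamma)e^\gamma<1$. The contradiction shows that the perturbed arc belongs to $\mathcal U_k$ for all large $k$. □

## 3 Upper bound on the boundary layers

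We now show that Theorem 2.1 describes the worst case up to an absolute factor. Separation of convex sets will turn any obstruction to (1.3) into a kernel of finite rank that is monotone along diagonals. The first lemma controls the growth of such kernels across the diagonals.

**Lemma 3.1 (growth of monotone kernels of finite rank)** *For each $d\in\mathbb N$ there is $C_d>0$ with the following property. Let $V$ be a space of real functions on $[0,1]$ with $\dim V\le d$. Let $\Psi\colon\mathbb R\times[0,1]\to[-1,1]$ be measurable in its first variable, with $\Psi(t,\cdot)\in V$ for all $t$. Assume that $G_s(u):=\Psi(s-u,s)$ is nonincreasing in $s$ for each $u$. If $w,\eta\in(0,1]$, then every interval in $[0,1]$ of length at least $C_dw\log(3/\eta)$ contains a point $s$ with*

$$\int_0^\infty4^{-\lfloor u/w\rfloor}|G_s(u)|\,du\le4^{d+1}\Big(\int_0^{dw}|G_s(u)|\,du+\eta\Big). \tag{3.1}$$

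*Proof* For a bounded measurable complex function $g$ and $R\ge2$, put

$$\|g\|_R:=\int_0^\infty R^{-\lfloor u/w\rfloor}|g(u)|\,du,\qquad(Tg)(u):=g(u+w).$$

Since $\|Tg\|_R=R\|g\|_R-R\int_0^w|g|$, for every $z\in\mathbb C$ we have

$$(|z|-R)\|g\|_R\le\|(T-z)g\|_R, \tag{3.2}$$

$$(R-|z|)\|g\|_R\le R\int_0^w|g|+\|(T-z)g\|_R. \tag{3.3}$$

Let $\mathcal R:=\{2+i/d\mid 0\le i\le d\}$, and let $G_s^\pm$ be the positive and negative parts of $G_s$. Consider

$$E(s):=\sum_{R\in\mathcal R}\Big[\log\big(\eta+\|G_s^-\|_R\big)-\log\big(\eta+\|G_s^+\|_R\big)\Big].$$

Each of the $2(d+1)$ signed logarithms is nondecreasing in $s$, and $|E|\le(d+1)\log(3/\eta)$. Let $\varepsilon>0$ be a number depending only on $d$, to be chosen below. If $C_d$ is large enough, the given interval contains an interval $[s,s+dw]$ on which $E$ increases by at most $\log(1+\varepsilon)$. With $g:=G_s$, this gives

$$\|g-G_{s+iw}\|_R\le\varepsilon(\|g\|_R+2\eta)\qquad\text{for }0\le i\le d,\ R\in\mathcal R.$$

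Since $\dim V\le d$, there are numbers $c_0,\dots,c_d$ with $\max|c_i|=1$ such that $\sum_ic_i\psi(s+iw)=0$ for all $\psi\in V$. Taking $\psi=\Psi(s-u,\cdot)$ yields $\sum_ic_iT^iG_{s+iw}=0$. So the polynomial $P(\zeta):=\sum_ic_i\zeta^i$ satisfies

$$\|P(T)g\|_R\le(d+1)3^d\varepsilon(\|g\|_R+2\eta)\qquad\text{for }R\in\mathcal R.$$

As $P$ has at most $d$ roots, we can choose $R\in\mathcal R$ with $\big||z|-R\big|\ge1/(2d)$ for every root $z$. Let $z_1,\dots,z_e$ be the roots of modulus less than $R$, counted with multiplicity, and write

$$P(\zeta)=c\prod_{i=1}^e(\zeta-z_i)\prod_{|z|>R}(1-\zeta/z).$$

The normalization of $P$ implies $|c|\ge4^{-d}$.

Put $g_0:=g$, $g_i:=(T-z_i)g_{i-1}$ and $a:=\int_0^{dw}|g|$. Then $\int_0^w|g_i|\le4^ia$ for $i<e$. Applying (3.2) to the outer roots and (3.3) to the inner roots gives

$$\|g_e\|_R\le K\varepsilon(\|g\|_R+2\eta),\qquad\|g\|_R\le K(a+\|g_e\|_R),$$

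where $K$ depends only on $d$. For sufficiently small $\varepsilon$ it follows that $\|g_e\|_4\le\|g_e\|_R\le a+\eta$.

Now apply (3.3) with $4$ in place of $R$. Since $|z_i|\le3$, we obtain

$$\|g\|_4\le\sum_{i<e}4^{i+1}a+\|g_e\|_4\le4^{d+1}(a+\eta).\qquad\square$$

We use this estimate twice in the next lemma: first across all scales from $1$ down to $h$, and then at the single scale $\sqrt h$.

**Lemma 3.2 (absence of dual obstructions)** *Let $d\ge5$, and let $V$ be a space of absolutely continuous functions on $[0,1]$ that contains the constants and has dimension at most $d$. For all sufficiently small $h>0$ and all $N\in\mathbb N$ with $Nh\le1-4\sqrt{dh}$, there are no $\psi_0,\dots,\psi_N\in V$ such that*

$$\psi_0<0\ \text{ on }[0,1],\qquad\psi_N=0,\qquad\sigma_j:=\psi_j-h\psi_j'-\psi_{j+1}\ge0\ \text{ a.e.}\quad(0\le j<N). \tag{3.4}$$

*Proof* Suppose that such functions exist along a sequence $h\to0$. We suppress their dependence on $h$. Normalize them by $\max_j\|\psi_j\|_\infty=1$, and put $\psi_j:=0$ for $j>N$.

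Let $\Pi_t$ be a Poisson process of rate $1/h$, and let $S_i$ be the time of its $i$th jump. Define

$$\Psi(t,s):=\mathbb E\,\psi_{\Pi_t}(s)\quad(t\ge0),\qquad\Psi(t,s):=0\quad(t<0),\qquad G_s(u):=\Psi(s-u,s).$$

For $t>0$ we have

$$(\partial_t+\partial_s)\Psi=-h^{-1}\sum_{j<N}\mathbb P(\Pi_t=j)\,\sigma_j(s)\le0.$$

Together with $\psi_0<0$, this shows that $G_s(u)$ is nonincreasing in $s$. Hence Lemma 3.1 applies. Also $G_s(u)\le G_0(u)=0$ for $u>0$, so

$$H(s,r):=\int_0^r|G_s(u)|\,du$$

is nondecreasing in both variables.

*Step 1: along a subsequence, there is $s_1<1$ such that $\lim_{h\to0}H(s_1,\varepsilon)>0$ for every $\varepsilon>0$.*

Expand $\Psi(t,\cdot)$ in a basis of $V$, and pass to a subsequence along which the coefficients converge weak$^*$ in $L^\infty(\mathbb R)$. This defines limits $\bar\Psi(\cdot,s)$ and $\bar G_s$ for every $s$. The functions $\bar\Psi(\cdot,s)$ span a space of dimension at most $d$, and $\bar G_{s'}\le\bar G_s$ a.e. for $s'\ge s$. Furthermore,

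$$\int_1^\infty|\Psi(t,s)|\,dt\le\mathbb E(S_N-1)^+\le\sqrt h. \tag{3.5}$$

Thus $\bar\Psi(\cdot,s)$ vanishes outside $[0,1]$. It follows that $\bar G_s\le0$ on $(0,\infty)$ and $\bar G_s\ge\bar G_1=0$ on $(-\infty,0)$.

We check that the limit is not zero. Choose $K$ with $\|\psi\|_\infty+\|\psi'\|_1\le K\|\psi\|_1$ on $V$. Then $(1-Kh)\|\psi_j\|_1\le\|\psi_{j+1}\|_1+\int\sigma_j$. By iteration and the normalization, there is $c>0$, independent of $h$, such that

$$c\le\sum_{j<N}\int_0^1\sigma_j=\int_0^1\psi_0+h\sum_j\big(\psi_j(0)-\psi_j(1)\big)\le\int_0^\infty\big(\Psi(t,0)-\Psi(t,1)\big)\,dt.$$

By (3.5), the continuous function $s\mapsto\int\bar\Psi(t,s)\,dt$ is not identically zero. Hence $\bar G_{s_0}\ne0$ for some $s_0\in(0,1)$.

Fix $s_1\in(s_0,1)$, and suppose that $\bar G_{s_1}=0$ a.e. on $(0,\varepsilon)$. We may take $\varepsilon<\min\{s_0,s_1-s_0\}$. Then $\bar G_s=0$ a.e. on $(0,\varepsilon)$ for all $s\le s_1$. There are two cases, in which supports are understood in the essential sense.

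- Suppose that $\bar G_{s_0}\ne0$ on $(0,\infty)$. For $s\in[s_0,s_0+\varepsilon)$, the left end $b(s)\ge\varepsilon$ of the support of $\bar G_s\mathbf 1_{(0,\infty)}$ is nonincreasing in $s$. The support of $\bar\Psi(\cdot,s)\mathbf 1_{(-\infty,s_0)}$ has right end $s-b(s)$, which is strictly increasing.
- Suppose that $\bar G_{s_0}\ne0$ on $(-\infty,0)$. For $s\in(s_0-\varepsilon,s_0]$, the right end $b(s)\le0$ of the support of $\bar G_s\mathbf 1_{(-\infty,0)}$ is nonincreasing in $s$. The support of $\bar\Psi(\cdot,s)\mathbf 1_{(s_0-\varepsilon,\infty)}$ has left end $s-b(s)$, which is strictly increasing.

In either case infinitely many of the functions $\bar\Psi(\cdot,s)$ are linearly independent, which is impossible. Since $H(s_1,\varepsilon)=-\int_0^\varepsilon G_{s_1}\to\int_0^\varepsilon|\bar G_{s_1}|$, Step 1 follows.

*Step 2: let $B:=6d+4$ and $s_2:=(1+s_1)/2$. For small $h$ there is $u_h\in(0,h)$ such that*

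$$G_s(u_h)\le-h^B\qquad\text{for all }s\in[s_2,1]. \tag{3.6}$$

Let $\nu,w\in(0,1]$, $r>0$ and $\eta:=4^{-r/w-d-2}\nu$. Lemma 3.1 and the monotonicity of $H$ give

$$H(s,r)\ge\nu\quad\Longrightarrow\quad H\big(s+C_dw\log(3/\eta),\,dw\big)\ge\eta, \tag{3.7}$$

provided that the new first argument is at most $1$. Indeed, at the point supplied by the lemma, the left side of (3.1) is at least $4^{-r/w}\nu=4^{d+2}\eta$.

Choose $\varepsilon>0$ with $2C_d\varepsilon\log4<s_2-s_1$. By Step 1, there is a fixed $\nu\in(0,1]$ with $H(s_1,\varepsilon)\ge\nu$ for all small $h$. Put

$$w_i:=2^{-i}w_0,\qquad\eta_i:=4^{-(3d+2)i}\,4^{-\varepsilon/w_0-d-2}\,\nu\qquad(i\ge0).$$

The sum $\sum_{i\ge0}C_dw_i\log(3/\eta_i)$ tends to $2C_d\varepsilon\log4$ as $w_0\to0$. Fix $w_0\le1$, independent of $h$, for which this sum is less than $s_2-s_1$.

Apply (3.7) first with $(r,w)=(\varepsilon,w_0)$, and then successively with $(r,w)=(dw_{i-1},w_i)$. This gives $H(s_2,dw_i)\ge\eta_i$ for all $i$. Taking the first $i$ with $dw_i\le h$, we get $H(s_2,h)\ge ch^B$ with $c>0$ independent of $h$. Hence $G_{s_2}(u_h)\le-ch^{B-1}$ for some $u_h\in(0,h)$, and (3.6) follows.

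*Step 3: $G_s(u_h)\ge-o(h^B)$ for some $s\in[s_2,1]$.*

Put

$$\rho:=h^{1/4},\qquad i:=\lfloor(1-2\rho)/h\rfloor,\qquad t_*:=ih,\qquad w:=\sqrt{3h/d},\qquad\eta:=h^{B+1}.$$

We restart the process at level $i$ by setting

$$\tilde\Psi(t,s):=\mathbb E\,\psi_{i+\Pi_{t-t_*}}(s)\quad(t\ge t_*),\qquad\tilde\Psi(t,s):=1\quad(t<t_*).$$

As before, $\tilde G_s(u):=\tilde\Psi(s-u,s)$ is nonincreasing in $s$, and Lemma 3.1 applies. Since $w\log(3/\eta)=o(\rho)$, there is $s\in[1-\rho,1]$ for which $\tilde G_s$ satisfies (3.1). Fix this $s$.

We use the standard bound $\mathbb P(Y\le\lambda-y)\le e^{-y^2/(2\lambda)}$ for $y\ge0$, where $Y$ is a Poisson variable with mean $\lambda$. The mean of $\Pi_{1-2dw-t_*}$ is at most $3\rho/h$. It exceeds $N-i$ by at least $(4-\sqrt{12})\sqrt{d/h}\ge h^{-1/2}$. Consequently

$$\tilde G_s(u)\ge\tilde G_1(u)\ge-\mathbb P(\Pi_{1-2dw-t_*}<N-i)\ge-e^{-1/(6\rho)}\qquad\text{for }u\le2dw. \tag{3.8}$$

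The same bound gives

$$\mathbb P(S_i>s-u_h)\le\mathbb P(\Pi_{1-\rho-h}<i)\le e^{-(\rho-h)^2/(2h)}.$$

By the strong Markov property at $S_i$, we therefore have

$$G_s(u_h)=\int_{\mathbb R}\tilde G_s(u)q(u)\,du+o(h^B), \tag{3.9}$$

where $q$ is the density of $u_h+S_i-t_*$.

On its support, $q(u)$ is proportional to $(u+t_*-u_h)^{i-1}e^{-u/h}$. It is log-concave with mode $u_h-h<0$, so it decreases on $[0,\infty)$. In particular, $q(dw)\le1/(dw)\le h^{-1/2}$. Taylor's formula gives $q(y\sqrt h)/q(0)\to e^{-y^2/2}$ for each fixed $y$. Hence

$$\frac{q(2dw)}{q(dw)}\to e^{-9d/2}<4^{-3d-1},\qquad\frac{q((2d+1)w)}{q(2dw)}\to e^{-3(4d+1)/(2d)}<\frac14,$$

where the first inequality uses $d\ge5$. By log-concavity, for small $h$,

$$q(u)\le4^{-d-1-\lfloor u/w\rfloor}q(dw)\qquad\text{for }u\ge2dw.$$

Let $a:=\int_0^{dw}|\tilde G_s|$. The last estimate and (3.1) give

$$\int_{2dw}^\infty|\tilde G_s|\,q\le q(dw)(a+\eta),$$

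while (3.8) gives

$$\int_{-\infty}^{2dw}\tilde G_s\,q\ge q(dw)\,a-2e^{-1/(6\rho)}.$$

The integral in (3.9) is thus at least $-h^{B+1/2}-2e^{-1/(6\rho)}=-o(h^B)$. This proves Step 3 and contradicts (3.6). □

**Theorem 3.3 (epi-convergence with layers of order $\sqrt{nk}$)** *Let $n\ge1$ and assume (H). Suppose that $m_k^\pm=o(k)$ and that $m_k^\pm\ge2\sqrt{(n+4)k}$ for all large $k$. Then the functionals (1.4) Mosco epi-converge to $J$. If in addition $\operatorname{dom}\varphi$ is bounded and $f\ge c|v|^2-C$ for some $c,C>0$, then $\inf J^k\to\inf J$.*

*Proof* Let $s^k(t):=h\lfloor t/h\rfloor$, and let $\Lambda$ be an affine minorant of $L$.

*The lower limit.* Let $x^k\in X^k$ converge weakly to $x$. Then $x^k\circ s^k\to x$ uniformly. For any intervals $T_k\subset[0,1]$ whose lengths tend to $1$, we have

$$\liminf_{k\to\infty}\int_{T_k}L(x^k\circ s^k,\dot x^k)\,dt\ge\int_0^1L(x,\dot x)\,dt. \tag{3.10}$$

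Indeed, the integrals of $\Lambda$ converge. For the nonnegative l.s.c. convex function $L-\Lambda$, use weak lower semicontinuity of its integral on $L^2[\varepsilon,1-\varepsilon]$ and let $\varepsilon\downarrow0$.

By [8, Theorem 2.2], the Euler discretization satisfies (1.2) when the endpoint function is l.s.c. and the integrand is nonnegative, continuous and convex in $v$. This covers the terms with $\varphi$ and $f_0$. The penalties on the layers are nonnegative, so (3.10) yields (1.2).

*Construction of the discrete arcs.* To prove (1.3), we may assume that $J[x]<\infty$, so that $L(x,\dot x)$ is integrable. Define

$$y(t):=\int_0^t\big(L(x,\dot x)+|\dot x|^2\big)\,d\tau,\qquad\zeta(t):=\big(x(t),t,t^2,y(t)\big).$$

Let $V$ be the span of $1$ and the components of $\zeta$. Put $d:=n+4$, $m:=\lceil2\sqrt{dk}\,\rceil$ and $N:=k-2m$. Then $\dim V\le d$ and $Nh\le1-4\sqrt{dh}$.

For bounded probability densities $\rho_0,\dots,\rho_N$ on $[0,1]$, consider the defects

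$$D_j:=\int(\zeta+h\dot\zeta)\rho_j-\int\zeta\rho_{j+1},\qquad0\le j<N.$$

The vectors $(D_j)$ form a convex set. We claim that its closure contains zero for all large $k$.

If it does not, there are vectors $p_j$ with $\inf\sum_j\langle p_j,D_j\rangle>0$. Put $\theta_{-1}:=0$ and $\theta_j:=\langle p_j,\zeta\rangle+c_j$ with arbitrary constants $c_j$. Since the densities vary independently, the infimum equals

$$\sum_{j=0}^{N-1}\operatorname*{ess\,inf}\big(\theta_j+h\dot\theta_j-\theta_{j-1}\big)-\max\theta_{N-1}.$$

All the essential infima are therefore finite. Choose $c_0,c_1,\dots$ successively so that they vanish. Then $\theta_{N-1}<0$, and the functions $\psi_j(s):=\theta_{N-1-j}(1-s)$ satisfy (3.4). Lemma 3.2 excludes this for large $k$, which proves the claim.

Fix a large $k$ and take densities whose defects tend to zero. Along a subsequence they converge weakly to probability measures, which we label $\mu_m,\dots,\mu_{k-m}$. Write

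$$\zeta_j=(x_j,\tau_j,\omega_j,y_j):=\int\zeta\,d\mu_j.$$

For $m\le j<k-m$, the corresponding averages of $\dot\zeta$ converge to $(\zeta_{j+1}-\zeta_j)/h$. With Jensen's inequality and the lower semicontinuity of $L$, this gives

$$h\big(L(x_j,v_j)+|v_j|^2\big)\le y_{j+1}-y_j,\qquad\tau_{j+1}=\tau_j+h,\qquad\omega_{j+1}=\omega_j+2h\tau_j. \tag{3.11}$$

Put $\Delta:=mh$, so that $\Delta\to0$. Since $\tau_m\ge0$ and $\tau_{k-m}\le1$, we have $|\tau_j-jh|\le\Delta$. By (3.11), the variance $\omega_j-\tau_j^2$ of $\mu_j$ decreases with $j$. It is therefore at most $\omega_m\le\tau_m\le2\Delta$. The uniform continuity of $\zeta$ now implies

$$\max_{m\le j\le k-m}|\zeta_j-\zeta(jh)|\to0. \tag{3.12}$$

Let $x^k\in X^k$ take the values $x_j$ at $jh$ for $m\le j\le k-m$. Extend it affinely to $[0,\Delta]$ and $[1-\Delta,1]$, with $x^k(0)=x(0)$ and $x^k(1)=x(1)$. Then $x^k\to x$ uniformly, and the value of $\varphi$ is preserved exactly.

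*The upper limit.* For every $\varepsilon\in(0,1)$ and $t\in[0,1]$,

$$|x(t)-x(0)|\le\sqrt t\,\|\dot x\|_{L^2[0,\varepsilon]}+(t/\varepsilon)\|\dot x\|_{L^1}.$$

Integrating against $\mu_m$ and using $\tau_m\le2\Delta$, we obtain $|x_m-x(0)|=o(\sqrt\Delta)$. The same argument applies at $t=1$. Hence the integral of $|\dot x^k|^2$ over the two end intervals tends to zero. Summing (3.11) and using (3.12), we get

$$\limsup_{k\to\infty}\Big[\int_\Delta^{1-\Delta}L(x^k\circ s^k,\dot x^k)\,dt+\|\dot x^k\|_{L^2}^2\Big]\le\int_0^1L(x,\dot x)\,dt+\|\dot x\|_{L^2}^2. \tag{3.13}$$

Since $L\ge\Lambda$, the derivatives $\dot x^k$ are bounded in $L^2$, so $x^k\to x$ weakly in $X$. By (3.10) and weak lower semicontinuity of the norm, each of the two terms on the left of (3.13) converges to its counterpart on the right. In particular, $x^k\to x$ strongly in $X$.

The term with $f_0$ now converges, by continuity, the quadratic bound and Vitali's theorem. Finally, $m_k^\pm\ge m$ for large $k$, and the total length of the layers tends to zero. The penalty on them therefore tends to zero. As $L\ge\Lambda$, removing their cells from the integral of $L$ in (3.13) increases it by at most $o(1)$. This proves (1.3).

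Under the additional assumptions, every sequence along which $J^k[x^k]$ is bounded above is bounded in $X$. Relations (1.2) and (1.3) then give $\inf J^k\to\inf J$. □

**Remark 3.4 (convexity and time independence)** Neither assumption on $L$ can be dropped. In $\mathbb R^2$, an Euler step for $\dot x=(1,2x^{(1)})$ lowers $x^{(2)}-(x^{(1)})^2$ by $h^2$. Add either the nonconvex constraint $x^{(2)}=(x^{(1)})^2$ or the convex time-dependent constraint $x\in\{(t,t^2)\}$. The continuous problem is feasible, but the discrete constraints cannot hold on two consecutive cells. Thus no layers of $o(k)$ cells yield (1.3).

**Remark 3.5 (constants and low dimensions)** For $n\ge3$, Theorems 2.1 and 3.3 place the infimum of $\limsup\,(m_k^-+m_k^+)/\sqrt k$ over all universal layers between $\frac12\sqrt n$ and $4\sqrt{n+4}$. We have not determined its exact value, nor whether layers of smaller order suffice for $n\le2$.
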